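# Logarithmic Precision is Necessary and Sufficient for Learning Convex Polytopes with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of an intersection of $k$ halfspaces in $d$ dimensions, under an arbitrary distribution on $b$-bit integer points, when membership queries may be only slightly more precise than the examples. Goldberg and Kwek asked what such queries can achieve. Earlier polynomial-time algorithms are allowed polynomially many extra bits. We show that $\log(db)+O(\log\log(dkb/\epsilon\delta))$ extra bits are enough. The target may have arbitrary real coefficients, no margin is assumed, and every query is a centroid of negative examples.

We also show that on the Boolean cube, for any fixed $\eta>0$, polynomial-time learning with $(\frac14-\eta)\log d$ extra bits implies polynomial-time learning with none. Under standard cryptographic assumptions it is therefore impossible, even for $O(d)$ halfspaces with coefficients in $\{-1,0,1\}$. Thus the precision needed is $\Theta(\log d)$.

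## 1 Introduction

### 1.1 Our Main Results

The target is an intersection $P$ of at most $k$ closed halfspaces in $\mathbf R^d$ with arbitrary real coefficients. We call it a convex polytope, although it need not be bounded or have an interior. Examples come from an unknown distribution on the integer points whose coordinates have absolute value at most $2^b$, where $b\ge1$. An example is positive if it lies in $P$ and negative otherwise. Given $d,k,b$ and $\epsilon,\delta<1/2$, the learner must find, with probability $1-\delta$, an efficiently evaluable hypothesis with error at most $\epsilon$.

The learner may also ask membership queries (MQs). We say that it uses *$t$ extra bits* if every coordinate of every query is a rational number with denominator at most $2^t$. Logarithms are to base 2.

Goldberg and Kwek [GK00, Section 1.3] proposed treating this precision as a resource. With $t=0$ the problem contains the learning of CNF formulas, while with polynomially large $t$ it is solvable in polynomial time [KP98]. They asked what becomes learnable when $t$ is small. We answer the question for convex polytopes.

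- **Upper bound (Theorem 10).** Convex polytopes are learnable in time polynomial in $d,k,b,1/\epsilon$ and $\log(1/\delta)$ with $\log(db)+O(\log\log(dkb/\epsilon\delta))$ extra bits. Neither bound depends on the coefficients of the target or on how close the examples come to its boundary.
- **Lower bound (Theorem 13 and Corollary 14).** On $\{0,1\}^d$, a polynomial-time learner with $(\frac14-\eta)\log d$ extra bits can be converted into one with no extra bits. The conversion is unconditional. Under standard cryptographic assumptions, no such learner exists.

On the Boolean cube, with $k,1/\epsilon,1/\delta$ polynomial in $d$, the upper bound is $(1+o(1))\log d$. The two bounds therefore determine the required precision up to a factor of about four.

### 1.2 Previous Work

#### 1.2.1 Without Extra Precision, Learning is Hard

Learning convex polytopes from examples alone is hard under lattice assumptions [KS09]. The special case of CNF formulas is hard if there are local pseudorandom generators with polynomial stretch [DaV21], and also under a subexponential assumption on learning with errors [Var26]. Angluin and Kharitonov [AK95] showed that Boolean MQs do not help with CNF formulas if one-way functions exist.

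Subexponential algorithms without queries were found recently, for few halfspaces [APS26] and for many halfspaces with a margin [PV26]. The algorithms of Gopalan, Klivans and Meka [GKM12] use only Boolean MQs, but take time exponential in $k$.

#### 1.2.2 Learning with High-Precision Queries

Baum [Bau91] learned intersections of halfspaces from examples and MQs under a restriction on the distribution. Kwek and Pitt [KP98] removed the restriction, and theirs is the closest result to ours. They use MQs near the boundary to decide which negative examples can be blamed on the same halfspace. Their bounds are polynomial in the bit complexity of the target, and on the Boolean cube a single halfspace may need coefficients of $\Theta(d\log d)$ bits [Hås94]. We know of no earlier subpolynomial bound on the precision for general targets. Their algorithm has the advantage of returning $k$ halfspaces, whereas ours returns polynomially many.

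Goldberg and Kwek [GK00] identified a polytope exactly from MQs of polynomial precision, at a cost that depends on its number of vertices. Hanneke *et al.* [HMVZ26] use unrestricted real queries to learn from positive examples.

#### 1.2.3 Learning with Low-Precision Queries

Goldberg and Kwek also showed that one extra bit suffices for learning convex piecewise linear functions from equivalence and valuation queries. The value at the midpoint of two examples reveals whether they lie on a common piece. Our centroid queries descend from this midpoint test, but an MQ returns only one bit.

We borrow several other ideas. The cores and the determinant argument in Section 2 adapt the outlier removal of [BFKV98, DuV04]. Centerpoints have been used to remove many negative points at once in low dimension [HJR19]. Covering the negative examples by halfspaces that contain all the positive ones is standard [BEHW89, PV26]. Section 4 uses the lifting of Lovász and Schrijver [LS91].

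### 1.3 How a Low-Precision MQ Oracle is Used

Put $n=d+1$ and identify an example $x$ with $(x,1)\in\mathbf Z^n$. The target is then given by linear forms $u_1,\dots,u_k$ on $\mathbf R^n$. Call a vector $z$ *negative* if $u_i(z)<0$ for some $i$. A sum of $2^t$ examples, with repetitions allowed, is negative exactly when their centroid is outside $P$. One MQ with $t$ extra bits decides this.

A point $x$ of a finite set $N$ is *$r$-extreme in $N$* if, for some $i$, fewer than $r$ points $y\in N$ satisfy $u_i(y)\le u_i(x)$.

**Observation 1** *(1) Fewer than $kr$ points are $r$-extreme in $N$. (2) If $u_i(z)<0$ and $u_i(y)\le u_i(x)$, then $z-x+y$ is negative. In particular, if $z$ is negative and $x$ is not $r$-extreme in $N$, then $z-x+y$ is negative for at least $r$ points $y\in N$.*

**Proof:** An $r$-extreme point is among the first $r-1$ when $N$ is sorted by some $u_i$. The second statement follows by linearity. □

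So we can replace the terms of a negative sum by random examples, one at a time, and keep the sum negative. We never discover which constraint is violated, and it may change along the way.

Our goal is a negative vector that is a well-spread positive combination of many negative examples. Any halfspace separating it from the positive examples must exclude many negative ones. This vector has large denominators, and we never query it. We query only sums of about $db$ examples sampled from the combination.

There are three steps. The first finds a set without outliers in which some constraint is violated by a noticeable amount. The second builds a combination that is negative up to sampling error. The third overcomes that error by a random perturbation, without queries.

## 2 Lemmas Needed for the Learning Algorithm

Fix a labeled sample of size $m\ge2$ and discard duplicates. Let $S$ be its set of positive examples. Let $L$ be the least power of two that is at least $1000\log(mknb)$, and let $J$ be the least power of two that is at least $n(2b+L)$. Put
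$$q_0=4JL^4,\qquad q=q_0L,\qquad \Gamma=40k^3Jq_0 .$$
Every query will be a sum of $q_0$ or $q$ negative examples.

For a nonnegative weight function $H$ on the sample and a linear form $w$, write $\|w\|_H^2=\sum_xH(x)w(x)^2$. A set is treated as the weight function equal to 1 on its members. We say that $H$ *$\alpha$-covers* $y$ if
$$w(y)^2\le\alpha\|w\|_H^2\quad\text{for every linear form } w .$$
Equivalently, $\alpha\sum_xH(x)xx^T-yy^T$ is positive semidefinite, which can be tested in polynomial time. Increasing $H$ preserves covering.

**Lemma 2** *If $H$ $\alpha$-covers every point of its support, then $|w(y)|\le\alpha\sum_xH(x)|w(x)|$ for every linear form $w$ and every $y$ in the support.*

**Proof:** Let $\mu$ be the maximum of $|w|$ on the support. Then $\mu^2\le\alpha\|w\|_H^2\le\alpha\mu\sum_xH(x)|w(x)|$. □

**Lemma 3** *Let $0<\alpha\le1$. Suppose $x_1,\dots,x_r$ are distinct examples and no $x_j$ is $\alpha$-covered by $\{x_1,\dots,x_{j-1}\}$. Then $r\le J/\alpha$.*

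**Proof:** Call $x_j$ a *pivot* if it is outside the span of its predecessors, and let $\rho\le n$ be the number of pivots. The span of all the points projects injectively onto some $\rho$ coordinates, so we may assume that they lie in $\mathbf Z^\rho$. Let $A_j$ be the sum of $xx^T$ over the set consisting of all the pivots together with $x_1,\dots,x_j$. Since $A_0$ is an integral positive definite matrix, $\det A_0\ge1$. By Hadamard's inequality, $\det A_r\le(m4^b)^\rho$.

Suppose $x_j$ is not a pivot. Choose $w$ with $w(x_j)^2>\alpha\sum_{l<j}w(x_l)^2$. The later pivots are independent modulo the span of $x_1,\dots,x_j$, so we may take $w$ to vanish on them. The sum then equals $w^TA_{j-1}w$, and the Cauchy–Schwarz inequality gives $x_j^TA_{j-1}^{-1}x_j>\alpha$. Hence
$$\det A_j\ge(1+\alpha)\det A_{j-1}\ge2^\alpha\det A_{j-1}.$$
It follows that $r\le\rho+\rho(2b+\log m)/\alpha\le J/\alpha$. □

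Fix $\alpha$. The *core* of a set $G$ is what remains after repeatedly deleting a point that is not $\alpha$-covered by the current set. A subset that $\alpha$-covers all its own members never loses a point in this process. Thus $\mathrm{core}(G)$ is the largest such subset, and it can only grow when $G$ grows.

**Lemma 4** *Let $0<\alpha\le1$, let $y_1,\dots,y_r$ be distinct examples, and put $G_j=\{y_1,\dots,y_j\}$ and $F_j=\mathrm{core}(G_j)$. If no $y_j$ is $\alpha$-covered by $F_{j-1}$, then $r\le2J/\alpha$.*

**Proof:** First consider the points with $y_j\in F_j$, in their given order. The predecessors of $y_j$ among them lie in $F_{j-1}$, so they do not $\alpha$-cover it. By Lemma 3 there are at most $J/\alpha$ such points.

For each remaining point $y$, let $e(y)$ be the least $e$ with $y\in F_e$, or $r+1$ if there is none. Then $y\in G_{e(y)-1}\setminus F_{e(y)-1}$. For every $e$, fix one run of the deletion process on $G_{e-1}$. List the remaining points by increasing $e(y)$, and list those with the same value $e$ in reverse order of deletion in that run.

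When $y$ is deleted from $G_{e(y)-1}$, all its predecessors in the list are still present, because each either belongs to $F_{e(y)-1}$ or is deleted later. So they do not $\alpha$-cover $y$, and Lemma 3 applies again. □

For the rest of this section, $N_0$ is a set of $M\ge\Gamma$ negative examples, and
$$a=\lfloor M/\Gamma\rfloor,\qquad s=10k^2a,\qquad \alpha=\frac1{L^4s}.$$
These choices give
$$4kJq_0s\le M. \tag{1}$$
The first step of the algorithm is shown in Figure 1.

```
Explore(N)
1. pick x0 uniformly from N;  z ← q0·x0;  G ← ∅;  Y ← ∅
2. while some y ∈ N \ G is not α-covered by core(G)
         and makes z − x0 + y negative
3.     add one such y to G and to Y
4.     if |Y| = s then
5.         pick y* uniformly from Y;  z ← z − x0 + y*;  Y ← ∅
6. F ← core(G);  U ← {y ∈ N : F α-covers y}
7. return (G, F, U)
```
*Figure 1: Finding a set without outliers.*

We call each set $Y$ used in Line 5 a *block*, and $y^*$ its *representative*. The blocks are disjoint. Lemma 4 gives
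$$|G|\le q_0s/2. \tag{2}$$
So there are at most $q_0/2$ blocks, and $z$ always retains a copy of $x_0$. Throughout, $z$ is a negative sum of $q_0$ examples. Also $F\subseteq U$.

Call the output *useful* if there are $i$ and $\theta>0$ such that
$$|\{y\in U:u_i(y)\le-\theta\}|\ge ka
\qquad\text{and}\qquad
\sum_{x\in F}|u_i(x)|\le\frac{qs\theta}{20}. \tag{3}$$
Let $\theta_i(N)$ be the $ka$-th largest value of $-u_i$ on $N$, counted with multiplicity.

**Lemma 5** *Let $N\subseteq N_0$ with $|N|\ge M/2$. With probability at least $7/10$, either the output of Explore$(N)$ is useful, or some $i$ has $\theta_i(N)>0$ and $\theta_i(N\setminus G)<\theta_i(N)/2$.*

**Proof:** Write $\theta_i=\theta_i(N)$. When $\theta_i>0$, put
$$\psi_i(x)=\min\left(1,\frac{|u_i(x)|}{2q_0\theta_i}\right),$$
and let $\bar\psi_i(Y)$ be its mean on a block $Y$. We first show that each of the following events fails with probability at most $1/10$.

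(a) The point $x_0$ is not $q_0s$-extreme in $N$.

(b) Every representative satisfies $-u_i(y^*)\le\theta_i$ for every $i$.

(c) For every $i$ with $\theta_i>0$, we have $\sum_Y\bar\psi_i(Y)\le2\sum_Y\psi_i(y^*)+2\ln(10k)$, where the sums run over the blocks.

By Observation 1 and (1), event (a) fails with probability at most $kq_0s/|N|\le1/(2J)$.

Fewer than $k^2a$ points of $N$ violate the condition in (b). Since the blocks are disjoint, the expected number of representatives among them is at most $k^2a/s=1/10$.

For (c), the inequality $e^{-v}\le1-v/2$ on $[0,1]$ shows that, given the past, $e^{-\psi_i(y^*)}$ has expectation at most $e^{-\bar\psi_i(Y)/2}$. So $\exp\sum_Y(\bar\psi_i(Y)/2-\psi_i(y^*))$ is a supermartingale starting at 1. Markov's inequality and a union bound over $i$ give the claim.

Now assume (a), (b) and (c), and choose $i$ with $u_i(z)<0$ for the final $z$. By (a) and (b), each of the $q_0$ terms of $z$ has $-u_i\le\theta_i$. Therefore $\theta_i>0$, and the absolute values of $u_i$ on these terms add up to at most $2q_0\theta_i$. In particular $\sum_Y\psi_i(y^*)\le1$. Allowing for one unfinished block, (c) gives
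$$\sum_{x\in G}\psi_i(x)\le s(3+2\ln(10k))\le sL/80 .$$

Suppose the maximum $\mu$ of $|u_i|$ on $F$ exceeded $2q_0\theta_i$. Then $\psi_i\ge|u_i|/\mu$ on $F$, and Lemma 2 would give $\sum_F\psi_i\ge1/\alpha=L^4s$, a contradiction. So $\psi_i$ is not truncated on $F$, and
$$\sum_{x\in F}|u_i(x)|\le2q_0\theta_i\cdot sL/80=qs\theta_i/40 .$$

By (a) and (2), at least $q_0s/2\ge ka$ points of $N\setminus G$ satisfy $u_i(y)\le u_i(x_0)$. In particular this holds for the $ka$ points of $N\setminus G$ on which $u_i$ is smallest. Each of them makes $z-x_0+y$ negative. Since the loop has stopped, they all lie in $U$. If $\theta_i(N\setminus G)\ge\theta_i/2$, then (3) holds with $\theta=\theta_i/2$. □

The second outcome of Lemma 5 cannot occur often, even though $u_i$ has arbitrary real coefficients.

**Lemma 6** *Start with $N=N_0$ and perform $4kJ$ rounds, each of which calls Explore$(N)$ and then replaces $N$ by $N\setminus G$. With probability at least $1/2$, some round has a useful output.*

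**Proof:** By (1) and (2), $|N|\ge M/2$ throughout. Fix $i$. The value $\theta_i(N)$ never increases as $N$ shrinks. Consider the rounds in which it starts positive and falls to less than half. Its values at the start of these rounds are values of $-u_i$ at distinct examples. In increasing order, each is more than twice the previous one, so its square exceeds the sum of the preceding squares. Thus none of these examples is $1$-covered by its predecessors. By Lemma 3 there are at most $J$ such rounds for each $i$.

If no output is useful, the conclusion of Lemma 5 therefore fails in at least $3kJ$ rounds. The expected number of failures is at most $1.2kJ$, and Markov's inequality completes the proof. □

The second step is shown in Figure 2. It starts from a sample of $F$, makes the sum negative by adding many copies of one point, and then replaces those copies.

```
Spread(F, U, x1)
1. r ← ⌈|F|/s⌉
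2. for τ = 1, ..., r:  Y_τ ← F;  pick y_τ uniformly from Y_τ
3. z ← y_1 + ... + y_r + (q − r)·x1;  if z is not negative, fail
4. for τ = r+1, ..., q
5.     Y_τ ← {y ∈ U : z − x1 + y is negative};  if |Y_τ| < a, fail
6.     pick y_τ uniformly from Y_τ;  z ← z − x1 + y_τ
7. return H, the sum of the uniform distributions on Y_1, ..., Y_q
```
*Figure 2: Building a combination that is almost negative.*

Write $\bar H=\sum_xH(x)x$. We call $H$ *balanced* if

- it $L^{-4}$-covers every point of its support,
- $H(x)\le q/a$ for every $x$, and
- $u_j(\bar H)<4L\|u_j\|_H$ for some $j$.

**Lemma 7** *If $(G,F,U)$ is useful, then there is an $x_1\in U$ for which Spread$(F,U,x_1)$ returns a balanced $H$ with probability at least $3/5$.*

**Proof:** Take $i$ and $\theta$ from (3). By Observation 1, some $x_1\in U$ has $u_i(x_1)\le-\theta$ and is not $a$-extreme in $U$.

Since $F$ $\alpha$-covers $x_1$, taking $w$ to be the last coordinate gives $|F|\ge1/\alpha\ge s$. Hence $1/s\le r/|F|\le2/s$. Also $r\le q/2$ by (2).

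By (3), the expectation of $\sum_{\tau\le r}|u_i(y_\tau)|$ is at most $q\theta/10$. With probability at least $4/5$ this sum is less than $q\theta/2$, and then Line 3 does not fail. By Observation 1, Line 5 does not fail either.

Every $Y_\tau$ has at least $a$ elements, so $H\le q/a$. Since $H\ge1/s$ on $F$, every point of $U$ is $L^{-4}$-covered by $H$. It remains to check the third condition.

Let $u$ be one of the $u_j$, and suppose $\mu=\max_U|u|$ is positive. Let $\lambda=2^{-l}/\mu$ with $l\in\{0,1,\dots,\log q\}$, and let $E_\tau$ denote the mean over $Y_\tau$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$E_\tau e^{-\lambda u}\le\exp(-\lambda E_\tau u+\lambda^2E_\tau u^2).$$
Hence $\exp\sum_\tau(\lambda E_\tau u-\lambda u(y_\tau)-\lambda^2E_\tau u^2)$ is a supermartingale starting at 1, which we stop if the procedure fails. At the end of a completed run, $z=\sum_\tau y_\tau$. So, outside an event of probability at most $k(1+\log q)e^{-L}\le1/5$, a completed run satisfies
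$$\lambda\big(u(\bar H)-u(z)\big)\le\lambda^2\|u\|_H^2+L$$
for all these choices of $u$ and $\lambda$.

Choose $u=u_j$ with $u_j(z)<0$. Then $\mu>0$ and $\mu\le\|u\|_H\le\mu\sqrt q$. One of the permitted values of $\lambda$ therefore has $1/2<\lambda\|u\|_H\le1$. For this value, $u(\bar H)<(1+L)/\lambda\le4L\|u\|_H$. □

The third step uses no queries.

**Lemma 8** *There is a randomized polynomial-time procedure Cut$(H)$ that either fails or returns a linear form $w$ that is nonnegative on $S$. If $H$ is balanced, then with probability at least $1/16$ it returns a form that is negative on at least $a/q$ points of the support of $H$.*

**Proof:** For each $x$ in the support, choose a power of two $\omega_x$ with $H(x)\le\omega_x^2\le4H(x)$, and an independent random sign $\sigma_x$. Put
$$\xi=\sum_x\sigma_x\omega_xx,\qquad v=\bar H+8L\xi .$$
The procedure uses linear programming to find $w$ with $w\ge0$ on $S$ and $w(v)\le-1$. It fails if there is none.

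Suppose $H$ is balanced, and let $u=u_j$ be the form in the definition. The variable $u(\xi)$ is symmetric, its variance is at least $\|u\|_H^2$, and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, $u(\xi)\le-\|u\|_H/2$ with probability at least $3/32$. In that event $u(v)<0$, and a positive multiple of $u$ shows that the linear program is feasible.

Next let $A=\sum_xH(x)xx^T$, with pseudoinverse $A^+$. Since $\xi$ lies in the range of $A$,
$$v=\sum_xH(x)c_xx,\qquad\text{where } c_x=1+8L\,x^TA^+\xi .$$
The covering condition, applied to the form given by the vector $A^+x$, yields $x^TA^+x\le L^{-4}$. Now $x^TA^+\xi$ is a sum of random signs whose squared coefficients add up to
$$\sum_y\omega_y^2(x^TA^+y)^2\le4x^TA^+x\le4L^{-4}.$$
By Hoeffding's inequality, all the $c_x$ lie in $[1/2,3/2]$ except with probability $2m\exp(-L^2/2048)\le1/32$.

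So with probability at least $1/16$ we obtain a form $w$ and all the $c_x$ lie in this interval. Put $W=\sum_xH(x)|w(x)|$. Since $\sum_xH(x)c_xw(x)<0$, the points with $w(x)<0$ contribute more than $W/4$ to $W$. By Lemma 2, each has $|w(x)|\le W/L^4$, so their total weight exceeds $L^4/4\ge1$. Each has weight at most $q/a$, so there are at least $a/q$ of them. □

## 3 Learning Convex Polytopes with Logarithmic Precision

The full algorithm is shown in Figure 3. It cannot recognize a useful output or a balanced weight function, so it tries every candidate and counts the examples excluded. Calls that fail are ignored.

```
LearnByCentroids
1.  N0 ← the negative examples;  W ← ∅
2.  while N0 ≠ ∅
3.      if |N0| < Γ then
4.          find w with w ≥ 0 on S and w(x) ≤ −1 for one x ∈ N0
5.      else set a, s, α from M = |N0|, and repeat
6.          N ← N0
7.          do 4kJ times
8.              (G, F, U) ← Explore(N);  N ← N \ G
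9.              for each x1 ∈ U, run Cut(Spread(F, U, x1))
10.     until some form w from Line 9 is negative on ≥ a/q points of N0
11.     add w to W;  delete from N0 the points where w is negative
12. return {x : w(x) ≥ 0 for all w ∈ W}
```
*Figure 3: An algorithm for learning convex polytopes from centroids of negative examples.*

By Lemmas 6, 7 and 8, each pass through Lines 6–9 succeeds with probability at least $\frac12\cdot\frac35\cdot\frac1{16}>\frac1{60}$. A pass takes polynomial time. It consists of polynomially many queries, semidefiniteness tests and linear programs, all on rational numbers of polynomial length. The linear program in Line 4 is feasible because $x$ violates a constraint of the target.

Line 11 deletes at least a $1/(2\Gamma q)$ fraction of $N_0$, whichever branch produced $w$. The number of halfspaces is therefore at most
$$2\Gamma q\ln m+1=O(k^3J^3L^{10}).$$
The numbers $q_0$ and $q$ are powers of two, and $J=O(dbL)$. We have proved the following.

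**Theorem 9** *Given $m$ examples labeled by an intersection of $k$ halfspaces, LearnByCentroids returns an intersection of $O((kdb)^3L^{13})$ halfspaces that is consistent with them, where $L=O(\log(mkdb))$. Its expected running time is polynomial in $m,d,k,b$. All its queries lie on the grid $2^{-t}\mathbf Z^d$, where*
$$t=\log q=\log(db)+O(\log L).$$ □

**Theorem 10** *Intersections of $k$ halfspaces with arbitrary real coefficients are PAC learnable, under every distribution on $b$-bit integer points in $\mathbf R^d$, in time polynomial in $d,k,b,1/\epsilon$ and $\log(1/\delta)$, using membership queries with*
$$\log(db)+O\left(\log\log\frac{dkb}{\epsilon\delta}\right)$$
*extra bits.*

**Proof:** We use two results of Blumer *et al.* [BEHW89]. Intersections of $h\ge2$ halfspaces in $\mathbf R^d$ have VC dimension $O(dh\log h)$. In a class of VC dimension $V$, with probability $1-\delta/2$, every hypothesis consistent with a sample of size $O((V\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ has error at most $\epsilon$.

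The bound $h$ in Theorem 9 grows only polylogarithmically with $m$. So a sample size polynomial in $d,k,b,1/\epsilon$ and $\log(1/\delta)$ suffices, and $L=O(\log(dkb/\epsilon\delta))$. To obtain a worst-case time bound, abandon the run if a repeat loop needs more than $\lceil60\ln(2h/\delta)\rceil$ passes. This happens with probability at most $\delta/2$. □

## 4 Learning Convex Polytopes with Less Precision is Hard

We now embed an arbitrary target on $\{0,1\}^r$ in a cube of higher dimension. The embedding will allow every low-precision query to be answered from Boolean MQs to the original target. The parameters of Section 2 are no longer in force.

Let $r\ge2$, let $q\ge4$ be a power of two, and let $\kappa\ge1$ be a fixed integer. Let $R$ be the least power of two that is at least $q^{1+1/\kappa}$. A family of functions $h:\{0,1\}^r\to\{1,\dots,R\}$ is *scattering* if, for every set of at most $q$ strings, some member of the family sends at most $\kappa$ of them to each value.

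**Lemma 11** *In randomized time polynomial in $r$ and $q$, one can produce $3rq$ functions, each with a circuit of size polynomial in $r$ and $\log q$, that form a scattering family with probability at least $1-2^{-rq}$.*

**Proof:** See Appendix A. □

Fix a scattering family. We build one Boolean circuit from the inputs $x_1,\dots,x_r$, a constant gate $\mathbf 1$, NOT gates, and AND gates with two distinct inputs. It contains all $2r$ literals and the following gates.

- For each $j\in\{0,\dots,r\}$, each $h$ in the family and each value $\beta$, a *bucket* $B_{j,h,\beta}$ tests whether $h(x_1,\dots,x_j,0,\dots,0)=\beta$. It is computed from the first $j$ inputs only.
- A bucket is a *cell* of order 0. For each cell $C$ of order less than $\kappa$ and each literal $\lambda$, the gate $C\wedge\lambda$ is a cell whose order is one greater.

Let $\mathcal G$ be the set of all gates, including the inputs and the internal gates of the hash circuits. Then
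$$q\le|\mathcal G|\le q^{2+1/\kappa}(r\log q)^{O(\kappa)}. \tag{4}$$
Let $e(x)\in\{0,1\}^{\mathcal G}$ list the values of the gates on input $x$. Every $e(x)$ belongs to the cone $Q$ of vectors $v\in\mathbf R^{\mathcal G}$ that satisfy
$$
\begin{aligned}
&0\le v_g\le v_{\mathbf 1} &&\text{for every gate } g,\\
&v_g=v_{\mathbf 1}-v_{g'} &&\text{for } g=\neg g',\\
&v_{g'}+v_{g''}-v_{\mathbf 1}\le v_g\le\min(v_{g'},v_{g''}) &&\text{for } g=g'\wedge g'',\\
&v_{\mathbf 1}=\textstyle\sum_\beta v_{B_{j,h,\beta}} &&\text{for all } j,h,\\
&v_C=v_{C\wedge x_l}+v_{C\wedge\neg x_l} &&\text{for all } l \text{ and all cells } C \text{ of order}<\kappa .
\end{aligned}
$$
Let $\mathcal G_j$ be the set of gates computed from the first $j$ inputs only. Induction over the gates, using the first three lines, gives the following property.

(∗) If $v\in Q$, $y\in\{0,1\}^r$ and $v_{x_l}=v_{\mathbf 1}y_l$ for all $l\le j$, then $v_g=v_{\mathbf 1}g(y)$ for all $g\in\mathcal G_j$.

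The new instances are matrices $Z\in\mathbf R^{\mathcal G\times\mathcal G}$, so the dimension is $d=|\mathcal G|^2$. Write $Z_g$ for row $g$, and $p=Z_{\mathbf 1}$. The *public constraints* say that
$$Z=Z^T,\qquad p_{\mathbf 1}=1,\qquad Z_{g,g}=p_g\ \text{ and }\ Z_g\in Q\ \text{ for every } g .$$
They amount to $O(d)$ linear inequalities with coefficients in $\{-1,0,1\}$. They hold at the Boolean point $\phi(x)=e(x)e(x)^T$ for every $x$.

**Lemma 12** *Suppose $Z$ satisfies the public constraints and every nonzero entry of $p$ is at least $1/q$. Then $p=\sum_y\mu(y)e(y)$ for a probability distribution $\mu$ on at most $q$ strings. It can be computed from $Z$ in polynomial time.*

**Proof:** We begin with three facts about the rows, all of which are nonnegative.

1. Apply the last two lines in the definition of $Q$ to every row and use symmetry. This gives the vector identities $p=\sum_\beta Z_{B_{j,h,\beta}}$ and $Z_C=Z_{C\wedge x_l}+Z_{C\wedge\neg x_l}$.
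2. If $p_g=0$, then $Z_g=0$, because no entry of $Z_g$ exceeds $Z_{g,\mathbf 1}=p_g$.
3. For a cell $E=C\wedge\lambda$, the row $Z_E$ is zero at the opposite literal $\bar\lambda$. Indeed, $Z_{E,\lambda}\ge Z_{E,E}=Z_{E,\mathbf 1}$.

We construct distributions $\mu_0,\dots,\mu_r$. Each $\mu_j$ is supported on at most $q$ strings whose last $r-j$ bits are zero, and satisfies $p_g=\sum_y\mu_j(y)g(y)$ for all $g\in\mathcal G_j$. By (∗), we can take $\mu_0$ to be concentrated on the zero string.

Given $\mu_j$, find an $h$ that puts at most $\kappa$ strings of its support in each bucket $B_{j,h,\beta}$. Starting from these buckets, split any cell containing two such strings on a variable where they differ. This produces a partition into cells $C'\in\mathcal G_j$ of order at most $\kappa-1$, each containing at most one string of the support. Split each of them once more, on $x_{j+1}$. By Fact 1, the resulting cells $C$ satisfy
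$$p=\sum_CZ_C. \tag{5}$$

By Fact 2 we may ignore the cells with $p_C=0$. Let $C=C'\wedge\lambda$ have $p_C>0$. Then $p_{C'}>0$, so $C'$ contains exactly one string $y$ of the support of $\mu_j$. Let $y_C$ be $y$ with bit $j+1$ set so that $\lambda$ is true.

For $l\le j$, let $\lambda_l$ be the literal of $x_l$ that is true at $y$. The induction hypothesis gives $p_{C'\wedge\bar\lambda_l}=0$. Facts 1 and 2 then give $Z_{C'}=Z_{C'\wedge\lambda_l}$, and this row is zero at $\bar\lambda_l$ by Fact 3. Since $0\le Z_C\le Z_{C'}$, the row $Z_C$ is zero there too. By Fact 3 it is also zero at $\bar\lambda$. Hence (∗) applies to $Z_C$ and $y_C$, and
$$Z_{C,g}=p_C\,g(y_C)\qquad\text{for all } g\in\mathcal G_{j+1}.$$

Let $\mu_{j+1}$ give mass $p_C$ to $y_C$. By (5), the masses add up to 1 and give the required value of $p_g$ for each $g\in\mathcal G_{j+1}$. Each mass is at least $1/q$, so there are at most $q$ of them. Every step takes polynomial time, and $\mu=\mu_r$ proves the lemma. □

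**Theorem 13** *Fix $0<\eta<1/4$.*

*(1) If convex polytopes over $\{0,1\}^d$ are PAC learnable in polynomial time with $(\frac14-\eta)\log d$ extra bits, then they are PAC learnable in polynomial time with no extra bits.*

*(2) There is an absolute constant $c$ with the following property. If intersections of at most $cd$ halfspaces with coefficients in $\{-1,0,1\}$ are PAC learnable over $\{0,1\}^d$ in polynomial time with $(\frac14-\eta)\log d$ extra bits, then CNF formulas are PAC learnable in polynomial time with Boolean MQs.*

**Proof:** Let $f$ be an intersection of $k$ halfspaces on $\{0,1\}^r$. Write each of them as $\sum_\lambda\gamma_\lambda\lambda(x)\ge\gamma_0$, where the sum runs over the literals. For a clause, the $\gamma_\lambda$ are 0 or 1 and $\gamma_0=1$.

Take $\kappa=\lceil1/\eta\rceil$. By (4),
$$d^{1/4-\eta}\le q^{1-3\eta}(r\log q)^{O(\kappa)}.$$
So we can choose $q\ge\max(k,\log(2/\delta))$, polynomial in $r,k$ and $\log(1/\delta)$, such that $d^{1/4-\eta}\le q$. Then $d$ is also polynomial in these parameters. The family from Lemma 11 is scattering except with probability $\delta/2$, and we assume that it is.

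Define $P_f$ by the public constraints and the *private constraints*
$$\sum_\lambda\gamma_\lambda\,p_{C\wedge\lambda}\ge\gamma_0\,p_C ,$$
one for each halfspace of $f$ and each cell $C$ of order less than $\kappa$. There are at most $k|\mathcal G|\le d$ private constraints. If $f$ is a CNF formula, all coefficients of $P_f$ lie in $\{-1,0,1\}$.

Let $Z$ and $\mu$ be as in Lemma 12. We claim that $Z\in P_f$ if and only if every string in the support of $\mu$ satisfies $f$. If they all do, the private constraints hold by linearity. Conversely, suppose that a string $y$ of the support violates a halfspace of $f$. Splitting buckets as in Lemma 12, now with $j=r$, gives a cell $C$ of order at most $\kappa-1$ that contains $y$ and no other string of the support. The private constraint for $C$ is the violated inequality multiplied by $\mu(y)$, so it fails. In particular, $\phi(x)\in P_f$ exactly when $x$ satisfies $f$.

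Run the assumed learner on $P_f$ with confidence parameter $\delta/2$, giving it $\phi(x)$ in place of each example $x$. Its queries have denominators at most $q$. If a query violates a public constraint, answer that it is negative. Otherwise its nonzero entries are at least $1/q$. Compute $\mu$ by Lemma 12 and answer using at most $q$ Boolean MQs to $f$.

The simulation is exact and takes polynomial time. Composing the learner's hypothesis with $\phi$ gives a hypothesis for $f$ with the same error. This proves both statements. □

Angluin and Kharitonov [AK95] proved the following. If there are one-way functions that polynomial-size circuits cannot invert, then CNF formulas are either polynomially predictable without MQs or not polynomially predictable even with them. Here predictability is learnability with no restriction on the form of the hypothesis. Combining their theorem with Theorems 10 and 13 gives our conclusion.

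**Corollary 14** *Assume that such one-way functions exist, and that CNF formulas are not polynomially predictable from random examples alone. Consider intersections of polynomially many halfspaces over $\{0,1\}^d$, with $1/\epsilon$ and $1/\delta$ polynomial in $d$. They are learnable in polynomial time with $\log d+O(\log\log d)$ extra bits. They are not learnable in polynomial time with $(\frac14-\eta)\log d$ extra bits, for any fixed $0<\eta<1/4$.* □

The assumption on CNF formulas follows from the assumption of [DaV21], and also from that of [Var26].

Several questions remain open. We have not determined the constant between $1/4$ and $1$, or whether the term $\log b$ in Theorem 10 is needed. Our hard targets have many facets, so a constant number of extra bits might still suffice for a constant number of halfspaces. Finally, Theorem 10 is a PAC result. We do not know whether logarithmic precision also permits exact learning in polynomial time with equivalence queries.

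## Appendix A: Constructing a Scattering Family

We prove Lemma 11 using the usual polynomial hash functions [WC81]. Regard the strings as distinct elements of the field with $2^{\max(r,\log R)}$ elements. Choose a uniformly random polynomial of degree at most $\kappa$ over this field, and let $h(x)$ be given by the first $\log R$ bits of its value at $x$. This function has a circuit of the stated size. Its values at any $\kappa+1$ distinct strings are independent and uniform.

For a fixed set of at most $q$ strings, the probability that some $\kappa+1$ of them receive the same value is at most
$$\binom q{\kappa+1}R^{-\kappa}\le\frac1{(\kappa+1)!}\le\frac12 .$$
So $3rq$ independent functions all fail on this set with probability at most $2^{-3rq}$. There are at most $(2^r+1)^q\le2^{2rq}$ such sets, and a union bound completes the proof. □
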